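# Global Convergence and Optimal Order for Safeguarded Projected $\mathcal H_2$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected nonlinear least squares method of Hokanson and Magruder seeks $\mathcal H_2$-optimal reduced order models using only values of the transfer function. Its convergence theorem is conditional: if the iterates converge to a model with distinct poles and the samples accumulate at the reflected poles, then the limit is stationary. Here we remove these hypotheses and determine the rate. We consider scalar transfer functions, complex reduced models of degree $r$, and exact arithmetic, and we equip the method with a sampling safeguard and a descent inner loop with pole exchanges. For every $H\in\mathcal H_2$ that is not a model of degree less than $r$, and from every start, the iterates converge to a stationary model of degree exactly $r$. When $r$ samples are added per step, the distance to the limit after $n$ evaluations is $O(\exp(-c\kappa^{n/r}))$ for some $\kappa>1$, with no nondegeneracy assumption. The same holds with one greedy sample per step if the limit has simple poles. In both cases, $\kappa$ can be taken to be the golden ratio if the limit is nondegenerate. No deterministic method that evaluates $H$ and its successive derivatives in the open right half plane has a higher worst-case order.

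## 1. Introduction

Model reduction approximates a large dynamical system by a small one that is cheap to simulate. For a stable linear system with one input and one output, the *full order model* is described by a transfer function $H$ in the Hardy space $\mathcal H_2$ of the right half plane $\mathbb C_+$, where
$$\langle F,G\rangle=\frac1{2\pi}\int_{-\infty}^\infty\overline{F(\mathrm i\omega)}\,G(\mathrm i\omega)\,d\omega .$$
The $\mathcal H_2$-optimal model reduction problem asks for a *reduced order model* (ROM) solving
$$\min_{G\in\mathcal R_r^+}\|H-G\|^2,\tag{1.1}$$
where $\mathcal R_r^+$ contains the stable, strictly proper rational functions of degree at most $r$. Each evaluation of $H$ typically requires a large linear solve, so we measure cost by the number of evaluations.

The *Projected $\mathcal H_2$* (PH2) method of Hokanson and Magruder [13] uses the kernels $v[\mu](z)=(z+\bar\mu)^{-1}$, which satisfy $\langle v[\mu],F\rangle=F(\mu)$. Given distinct points $\mu_1,\dots,\mu_n\in\mathbb C_+$, let $P$ be the orthogonal projector onto the span of the $v[\mu_j]$. An *inner loop* minimizes $\|P(H-G)\|^2$, which depends on $H$ only through the values $H(\mu_j)$. An *outer loop* then samples $H$ at poles of $G$ reflected across the imaginary axis.

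The main theorem of [13] (Theorem 5.1 there) assumes that the iterates are stationary for the projected problems, that they converge to a model with $r$ distinct poles, and that the samples accumulate at every reflected pole of that model. It concludes that the limit is stationary for (1.1). It gives no rate.

We prove convergence and find the rate. The starting point is a classical identity.

**Lemma 1.1.** *Let $B(z)=\prod_{j=1}^n (z-\mu_j)/(z+\bar\mu_j)$, and let $M_B$ denote multiplication by $B$. Then $I-P=M_BM_B^*$, and for $w\in\mathbb C_+$,*
$$M_B^*v[w]=\overline{B(w)}\,v[w],\qquad \|(I-P)v[w]\|=|B(w)|\,\|v[w]\|.$$

*Proof.* The kernel of $P$ consists of the functions vanishing at every $\mu_j$, so it equals $B\mathcal H_2$. Since $|B|=1$ on the imaginary axis, $M_B$ is an isometry and $M_BM_B^*$ projects onto its range. Finally, $\langle M_B^*v[w],F\rangle=B(w)F(w)$ for all $F$. ∎

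Thus the effects of the samples multiply. Every sample improves the projection at every $w$, which leads to global convergence. A sample close to $w$ contributes a small factor, which leads to a Fibonacci recurrence for the number of correct digits.

### 1.1. Space of ROMs

As in the main theorem of [13], reduced models have complex coefficients. Let $\mathcal Q_d$ be the set of monic polynomials of degree $d$ with all roots in the open left half plane $\mathbb C_-$. We regard $\mathcal Q=\mathcal Q_r$ as an open subset of $\mathbb C^r\cong\mathbb R^{2r}$, with the Euclidean norm on coefficients. Define
$$\mathcal X(q)=\{p/q:\deg p<\deg q\},\qquad \mathcal R_r^+=\bigcup_{q\in\mathcal Q}\mathcal X(q),\qquad \mathcal R_0^+=\{0\}.$$
A model has *exact degree $r$* if it lies in $\mathcal R_r^+\setminus\mathcal R_{r-1}^+$. Multiple poles are allowed.

### 1.2. Advantages

Let $\varphi=(1+\sqrt5)/2$. Our results go beyond [13] in three ways.

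First, convergence becomes a conclusion. With the safeguard and inner loop given below, the whole sequence converges to a stationary model for every $H\notin\mathcal R_{r-1}^+$ and every start (Theorem 6.1). If the inner loop includes a global search, the limit solves (1.1) globally.

Second, convergence is doubly exponential. With $r$ new samples per step, this holds even at degenerate limits and multiple poles. At a nondegenerate limit, the error after $n$ evaluations is $O(\exp(-c\varphi^{n/r}))$. The greedy rule of [13], which takes one sample per step, has the same rates when the limit has simple poles. For iterates converging to a nondegenerate model, the rate does not depend on our choice of inner loop (Theorem 5.1).

Third, the order $\varphi^{1/r}$ per evaluation is the best possible in the worst case among deterministic methods that sample $H$ and its successive derivatives in $\mathbb C_+$ (Theorem 7.1).

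These results are asymptotic and assume exact arithmetic. We do not bound the length of the initial phase or the arithmetic cost of the inner loop. Without a global search, the limit is not guaranteed to be a minimizer. Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on $H$, $r$, and the run, but not on the iteration index.

## 2. Properties of the $\mathcal H_2$ Hilbert Space

We collect the standard facts that we need; see [10] for those on Hardy spaces.

### 2.1. Blaschke Products

For $q\in\mathcal Q_d$ with roots $\lambda_k$, let
$$\Theta_q(z)=\prod_{k=1}^d\frac{z+\bar\lambda_k}{z-\lambda_k}.$$
Its zeros are the *reflected roots* $-\bar\lambda_k$, and $\mathcal X(q)^\perp=\Theta_q\mathcal H_2$. On the imaginary axis, $\Theta_q=(-1)^d\bar q/q$, so $|\Theta_q-\Theta_{\tilde q}|\le2|q-\tilde q|/|q|$ there. Hence, for $q$ in a compact subset of $\mathcal Q_d$ and any $\tilde q\in\mathcal Q_d$,
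$$\|\Theta_q-\Theta_{\tilde q}\|_\infty\le C\|q-\tilde q\|.\tag{2.1}$$

By Blaschke's theorem, if distinct points $\mu_j\in\mathbb C_+$ satisfy
$$\sum_j\frac{\operatorname{Re}\mu_j}{1+|\mu_j|^2}=\infty,\tag{2.2}$$
then only the zero element of $\mathcal H_2$ vanishes at all of them. In that case the projectors built from the first $n$ points converge strongly to $I$.

### 2.2. Meier–Luenberger Optimality Conditions

Let $Q(q)$ be the orthogonal projector onto $\mathcal T(q)=\mathcal X(q^2)$. A model $G=p/q$ of exact degree $r$ is *stationary* if
$$Q(q)(H-G)=0.$$
Equivalently, $H-G$ vanishes to order at least $2m$ at the reflection of each pole of multiplicity $m$. For simple poles, these are the Meier–Luenberger conditions [16].

Let $G(q)$ be the orthogonal projection of $H$ onto $\mathcal X(q)$, and set
$$\psi(q)=\|H-G(q)\|^2 .$$
Since $q\mapsto z^j/q$ is holomorphic from $\mathcal Q$ into $\mathcal H_2$ for $j<r$, the function $\psi$ is real analytic. With $G(q)=p/q$, its derivative in the direction $\dot q$ is $2\operatorname{Re}\langle H-G(q),p\dot q/q^2\rangle$.

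Let $\mathcal Q'$ be the open set of $q\in\mathcal Q$ for which $G(q)$ has exact degree $r$. On $\mathcal Q'$, the polynomials $p$ and $q$ are coprime, so $(\dot p,\dot q)\mapsto(q\dot p-p\dot q)/q^2$ is an isomorphism from $\mathbb C^{2r}$ onto $\mathcal T(q)$. Since $H-G(q)\perp\mathcal X(q)$, it follows that
$$\|Q(q)(H-G(q))\|\le C\|\nabla\psi(q)\|\quad\text{on compact subsets of }\mathcal Q'.\tag{2.3}$$
A stationary model with denominator $q$ is *nondegenerate* if the real Hessian $\nabla^2\psi(q)$ is nonsingular.

## 3. Existing Convergence Results

### 3.1. IRKA and Descent Methods

The Iterative Rational Krylov Algorithm (IRKA) [12] and its transfer function variant [6] are fixed point iterations that use $2r$ new values and derivatives per step. Flagg, Beattie, and Gugercin [9] proved local convergence of IRKA for state-space symmetric systems. Mlinarić, Beattie, Drmač, and Gugercin [18] identified IRKA with Riemannian gradient descent and added a line search that preserves stability and decreases the error.

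Second order methods include the trust region method of Beattie and Gugercin [5] and the hyperbolic Newton iteration of Angino, Dózsa, and Voigt [3]. A Newton step based on $H$, $H'$, and $H''$ at $r$ points doubles the number of correct digits for $3r$ evaluations. For the same cost, our bound at a nondegenerate limit multiplies that number by $\varphi^3\approx4.24$.

### 3.2. Methods That Recycle Evaluations

Besides PH2, the model function framework of Castagnotto and Lohmann [8] and the reduced IRKA of Lin and Simoncini [14] retain earlier interpolation data. The former yields the optimality conditions upon convergence. The latter reports superlinear convergence in experiments and leaves its analysis open. For $\mathcal H_\infty$ and $\mathcal L_\infty$ objectives, subspace frameworks based on Hermite interpolation are known to converge superlinearly under local nondegeneracy assumptions [2, 17]. We know of no earlier rate theorem for PH2, and no earlier determination of the optimal order per evaluation for (1.1).

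### 3.3. Scalar Iterations

The golden ratio is the limiting order of one-dimensional minimization by polynomial interpolation of function values; see Tamir [20]. This is the scalar precedent for our rate. Bounding the order of all iterations by means of perturbations that vanish at the sampled points goes back to Brent, Winograd, and Wolfe [7]. We use that idea in Section 7.

## 4. Projected Nonlinear Least Squares

### 4.1. Variable Projection

Following [13], we eliminate the numerator by variable projection [11]. With $n\ge r$ distinct samples, $P$ is injective on $\mathcal X(q)$ for each $q\in\mathcal Q$. We may therefore define
$$G_P(q)=\operatorname*{argmin}_{G\in\mathcal X(q)}\|P(H-G)\|,\qquad\psi_P(q)=\|P(H-G_P(q))\|^2 .$$
Both are smooth on $\mathcal Q$ and computable from the samples. If $G\in\mathcal X(q)$ satisfies the projected stationarity condition $Q(q)P(H-G)=0$ assumed in [13], then $G=G_P(q)$ and $\nabla\psi_P(q)=0$.

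### 4.2. Subspace Angles

For a stable monic $q$ of any degree, let
$$s(q)=\|(I-P)Q(q)\|.$$
This is the sine of the largest angle from $\mathcal T(q)$ to the range of $P$. It can be computed from Gram matrices without evaluating $H$. It is continuous in $q$ and does not increase when samples are added. It is positive, because $1/q^2$ has a multiple pole and the range of $P$ has only simple poles.

The next bound compresses $M_B$ to $\mathcal T(q)$, in the manner of Sarason [19].

**Theorem 4.1.** *Let $q\in\mathcal Q_d$. Suppose the samples contain $m\ge1$ disjoint groups, the $j$th consisting of the reflected roots of some $q_j\in\mathcal Q_d$. With $\epsilon_j=\|\Theta_{q_j}-\Theta_q\|_\infty$,*
$$s(q)\le\prod_{j=1}^m\epsilon_j+\sum_{h=1}^m\prod_{j\ne h}\epsilon_j .$$

*Proof.* By Lemma 1.1, $s(q)=\|Q(q)M_BM_B^*\|=\|Q(q)M_B\|$. Write $B=B_0\prod_j\Theta_{q_j}$, where $B_0$ is a Blaschke product, and let $d_j=\Theta_{q_j}-\Theta_q$. Expanding the product gives
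$$\prod_j\Theta_{q_j}=f+\Theta_q^2g,\qquad f=\prod_jd_j+\Theta_q\sum_h\prod_{j\neq h}d_j,$$
with $g$ bounded and analytic. Since $Q(q)$ annihilates $\Theta_q^2\mathcal H_2$, we have $s(q)=\|Q(q)M_{fB_0}\|\le\|f\|_\infty$. ∎

By (2.1), $m$ samples within $\epsilon$ of each reflected pole give $s(q)=O(\epsilon^{m-1})$. In comparison, [13, Theorem 4.2] obtains $O(\epsilon)$ from three samples per pole and requires distinct poles.

### 4.3. Approximating the Objective

The following lemma compares the projected and original objectives.

**Lemma 4.2.** *Fix $H$ and a compact $\mathcal K\subset\mathcal Q$. There are a compact $\Gamma\subset\mathbb C_+$ and constants $C,\beta_0>0$, independent of the samples, with the following property. Let $\beta=\max_\Gamma|B|$ and $\xi=\|(I-P)H\|$. If $\beta\le\beta_0$, then for $q\in\mathcal K$:*

1. *$s(q)\le C\beta$ and $\|G_P(q)-G(q)\|\le Cs(q)$;*
2. *$\|\nabla\psi_P(q)-\nabla\psi(q)\|\le C(\xi+\beta)s(q)$;*
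3. *$|\psi_P(q)+\xi^2-\psi(q)|+\|\nabla^2\psi_P(q)-\nabla^2\psi(q)\|\le C\beta$;*
4. *$|s(q)-s(\tilde q)|\le C\beta\|q-\tilde q\|$ whenever the segment from $q$ to $\tilde q$ lies in $\mathcal K$.*

The proof appears in the appendix, as do the proofs of the remaining theorems.

## 5. Outer Loop: Sampling the Full Order Model

At step $\ell$ there are $n_\ell$ samples. We write $P_\ell$, $B_\ell$, $\psi_\ell$, and $s_\ell$ for the associated objects. Fix any $\delta,\eta>0$ and define
$$\eta_\ell=\frac\eta{\ell+1},\qquad\Omega_\ell=\Big\{q\in\mathcal Q:\ \frac{-\operatorname{Re}\lambda}{1+|\lambda|^2}\ge\frac\delta{\ell+1}\text{ for every root }\lambda\text{ of }q\Big\}.$$
The sets $\Omega_\ell$ are compact and increasing, and they eventually contain each compact subset of $\mathcal Q$. They take the place of the heuristic for spurious poles in [13].

### 5.1. Selecting Interpolation Points

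To *sample near* a root $\lambda$ of $q_\ell$ means to evaluate $H$ at any unused point $\mu$ with
$$|\mu+\bar\lambda|\le\min\{s_\ell(q_\ell),\ |\operatorname{Re}\lambda|/2\}.$$
The reflected root itself is allowed unless it has already been used. Hence no derivative of $H$ is ever required.

**Algorithm 5.1 (outer loop).** Start with any $n_0\ge r$ distinct samples, and choose one of the two updates below. For $\ell=0,1,2,\dots$:

1. Obtain $q_\ell\in\mathcal Q$ from the inner loop and set $H_\ell=G_{P_\ell}(q_\ell)$.
2. If $q_\ell\notin\Omega_\ell$, evaluate $H$ at any unused point of $[1,2]$ (*safeguard*).
3. Otherwise, apply the chosen update.
   - *Full update:* sample near each of the $r$ roots of $q_\ell$, counted with multiplicity.
   - *Greedy update:* sample near one root $\lambda$ of $q_\ell$ that maximizes $s_\ell(z-\lambda)$.

Both updates are proposed in [13], there with exact reflections.

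Each step adds a point with $\operatorname{Re}\mu/(1+|\mu|^2)\ge c/(\ell+1)$. Thus (2.2) holds, and
$$P_\ell\to I\text{ strongly},\qquad\xi_\ell:=\|(I-P_\ell)H\|\to0.\tag{5.1}$$
If the $q_\ell$ stay in a compact subset of $\mathcal Q$, then the safeguard is used finitely often and all samples lie in a compact subset of $\mathbb C_+$. In that case each compact $\Gamma\subset\mathbb C_+$ admits a $\gamma<1$ with
$$\max_\Gamma|B_\ell|\le\gamma^\ell.\tag{5.2}$$

### 5.2. Accepting an Iterate

An *exchange* of $q$ at step $\ell$ replaces one root of $q$ by $-\bar\mu_j$ for some $j\le n_\ell$. We consider two conditions on the output $q=q_\ell$ of the inner loop.

- **(A1)** Either $q\notin\Omega_\ell$ or $\|\nabla\psi_\ell(q)\|\le s_\ell(q)$.
- **(A2)** Every exchange $\tilde q$ of $q$ satisfies $\psi_\ell(\tilde q)\ge\psi_\ell(q)-\eta_\ell$.

Condition (A1) is weaker than the projected stationarity assumed in [13]. Condition (A2) can be checked by solving $rn_\ell$ small linear least squares problems. A global minimizer of $\psi_\ell$, when one exists, satisfies both.

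**Theorem 5.1.** *Let $H\in\mathcal H_2$, and run Algorithm 5.1 with any inner loop whose outputs satisfy (A1). Assume one of the following:*

- *$H\notin\mathcal R_{r-1}^+$ and the outputs satisfy (A2);*
- *$H_\ell$ converges in $\mathcal H_2$ to a model of exact degree $r$.*

*Then:*

(a) *The $q_\ell$ lie in a compact subset of $\mathcal Q$, and $\{H_\ell\}$ is relatively compact in $\mathcal H_2$. Every cluster point is a stationary model of exact degree $r$, and for some $\gamma<1$,*
$$\|Q(q_\ell)(H-H_\ell)\|\le C\gamma^\ell .$$

(b) *Suppose $H_\ell$ converges to a nondegenerate $H_\star$. For the greedy update, suppose also that $H_\star$ has simple poles. Then*
$$\|H_\ell-H_\star\|\le C\exp(-c\,\varphi^{n_\ell/r}).$$

Neither part assumes that the samples accumulate at every reflected pole.

## 6. Inner Loop: Constructing a Reduced Order Model

We now give an inner loop that always terminates and makes the whole sequence converge. It uses *trial sets* $\mathcal E_\ell(q)\subset\mathcal Q$, which may be any sets containing the exchanges of $q$. The exchanges alone suffice. One may add restarts, such as the initializations in [13], or take $\mathcal E_\ell(q)=\mathcal Q$ for a global search.

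**Algorithm 6.1 (inner loop at step $\ell$).** Start from $q=q_{\ell-1}$, where $q_{-1}\in\mathcal Q$ is arbitrary. Repeatedly perform the first applicable action.

1. If some $\tilde q\in\mathcal E_\ell(q)$ has $\psi_\ell(\tilde q)<\psi_\ell(q)-\eta_\ell$, set $q\leftarrow\tilde q$.
2. If $q$ satisfies (A1), return $q_\ell=q$.
3. Set $g=\nabla\psi_\ell(q)$ and $q\leftarrow q-tg$. Here $t$ is the largest of $1,\frac12,\frac14,\dots$ such that $q-tg\in\mathcal Q$ and $\psi_\ell(q-tg)\le\psi_\ell(q)-\frac t2\|g\|^2$.

This loop does not evaluate $H$. The following is our main result.

**Theorem 6.1.** *Let $H\in\mathcal H_2\setminus\mathcal R_{r-1}^+$. Run Algorithm 5.1 from any start, with either update and with Algorithm 6.1 as the inner loop.*

(a) *Every inner loop terminates. The sequence $H_\ell$ converges in $\mathcal H_2$, at least geometrically, to a stationary model $H_\star$ of exact degree $r$. If all trial sets equal $\mathcal Q$, then $H_\star$ is a global minimizer of (1.1).*

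(b) *Suppose the full update is used or $H_\star$ has simple poles. Then for some $\kappa>1$,*
$$\|H_\ell-H_\star\|\le C\exp(-c\,\kappa^{n_\ell/r}).$$

(c) *If, in addition, $H_\star$ is nondegenerate, then (b) holds with $\kappa=\varphi$.*

Part (b) covers limits that are not isolated among the stationary models. For the greedy update at a limit with a multiple pole, we prove only the geometric rate in (a).

## 7. A Lower Bound on the Number of Evaluations

A *sampling method* is a deterministic procedure that requests points $\mu_1,\mu_2,\ldots\in\mathbb C_+$, each chosen from the earlier answers. The first request at $\mu$ returns $H(\mu)$, the second returns $H'(\mu)$, and so on. After $n$ answers, the method reports some $F_n\in\mathcal H_2$. There is no limit on its memory or arithmetic.

This class includes PH2. It also includes transfer function IRKA and Newton methods, as long as they sample in $\mathbb C_+$. It excludes methods that use a state-space realization or sample on the imaginary axis.

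**Theorem 7.1.** *Let $H^\circ\in\mathcal R_r^+$ have $r$ distinct poles, and let $\epsilon>0$. For every sampling method, there are a constant $C$ and a function $H\in\mathcal H_2$ with $\|H-H^\circ\|\le\epsilon$ such that the following holds. Problem (1.1) has a unique solution $H_\star$, which is nondegenerate and has $r$ distinct poles, and*
$$\|F_n-H_\star\|\ge\exp(-Cn^2\varphi^{n/r})\qquad\text{for all }n\ge1 .$$

Theorem 6.1(c) applies to every such $H$ when the trial sets equal $\mathcal Q$. On problems whose best approximation is unique, nondegenerate, and has simple poles, PH2 with a global inner search therefore comes within distance $\varepsilon$ of $H_\star$ using
$$\frac r{\log\varphi}\log\log\frac1\varepsilon+O(1)$$
evaluations as $\varepsilon\to0$. No sampling method improves the leading constant on all such problems.

## 8. Conclusion

With a sampling safeguard and a descent inner loop with exchanges, PH2 converges from every start for every scalar $H\in\mathcal H_2\setminus\mathcal R_{r-1}^+$. Under the full update, it converges doubly exponentially. At nondegenerate limits with simple poles, both updates reach the order $\varphi^{1/r}$ per evaluation, which is optimal among sampling methods. Models constrained to be real, systems with several inputs and outputs, and rounding errors are not covered by this analysis.

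## Appendix A

### A.1. Proof of Lemma 4.2

Choose a circle $\mathcal C\subset\mathbb C_-$ enclosing the roots of all $q\in\mathcal K$, and let $\Gamma$ be its reflection. If $f$ is a strictly proper rational function with poles inside $\mathcal C$, then
$$f=\frac1{2\pi\mathrm i}\oint_{\mathcal C}f(\zeta)\,v[-\bar\zeta]\,d\zeta .$$
Lemma 1.1 therefore gives
$$\|(I-P)f\|\le C\beta\max_{\mathcal C}|f|.\tag{A.1}$$

Let $E(q):\mathbb C^{2r}\to\mathcal T(q)$ be the smooth isometry obtained by orthonormalizing the functions $z^j/q^2$. Then $s(q)=\|(I-P)E(q)\|$. Applying (A.1) to the columns of $E$ and of its first derivatives proves $s(q)\le C\beta$ and item 4.

Let $U(q)$ map the coefficients of $p$ to $p/q$, and set $W=(I-P)U$. Define
$$A=U^*U,\qquad b=U^*H,\qquad A_P=A-W^*W,\qquad b_P=b-W^*(I-P)H .$$
The normal equations give $G=UA^{-1}b$, $G_P=UA_P^{-1}b_P$, and
$$\psi=\|H\|^2-b^*A^{-1}b,\qquad\psi_P+\xi^2=\|H\|^2-b_P^*A_P^{-1}b_P .$$

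By (A.1), $W$ and its first two derivatives are $O(\beta)$. Thus $A_P$ is uniformly positive definite for small $\beta_0$. Moreover, $A-A_P$ and $b-b_P$ are $O(\beta)$ together with their first two derivatives. This proves item 3.

The columns of $U$ and of its first derivatives lie in $\mathcal T(q)$, so $W$ and its first derivatives are also $O(s(q))$. Hence $A-A_P$, $b-b_P$, and their first derivatives are $O(s(q)^2+\xi s(q))$. This proves item 2 and the rest of item 1. ∎

### A.2. Proof of Theorem 5.1

We need three lemmas. The first describes limits of rational functions.

**Lemma A.1.** *Let distinct points $\mu_j$ satisfy (2.2), and let $x_i\in\mathcal Q$ and $p_i/x_i\in\mathcal X(x_i)$. Suppose that $Y\in\mathcal H_2$ and $(p_i/x_i)(\mu_j)\to Y(\mu_j)$ for every $j$. Then $Y=p^\circ/q^\circ$ in lowest terms, where $q^\circ\in\mathcal Q_d$, $\deg p^\circ<d$, and $d\le r$. Along a subsequence, $x_i$ has monic factors $x_i^\circ\to q^\circ$. If $d=r$, then $x_i\to q^\circ$ and $p_i\to p^\circ$ along the whole sequence.*

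*Proof.* Choose scalars $c_i$ so that the full coefficient vector of $c_ix_i$ has unit norm. Along a subsequence, $c_ix_i\to\hat q\ne0$. The polynomials $c_ip_i$ then converge at $r$ distinct points, so they converge to some $\hat p$ of degree less than $r$.

The function $(\hat p-\hat qY)/(z+1)^r$ lies in $\mathcal H_2$ and vanishes at every $\mu_j$. Hence $Y=\hat p/\hat q$. A rational element of $\mathcal H_2$ is stable and strictly proper, so $Y$ has the stated form, and $q^\circ$ divides $\hat q$. Hurwitz's theorem gives the factors $x_i^\circ$.

If $d=r$, this argument applies to every subsequence, so $x_i\to q^\circ$. Evaluating at $r$ of the points gives $p_i\to p^\circ$. ∎

The second lemma adapts the classical argument that best $\mathcal H_2$ approximants have full degree (see, e.g., [4]). It does not require a bound on the norms of the iterates.

**Lemma A.2.** *Let $H\notin\mathcal R_{r-1}^+$. For any run of Algorithm 5.1, there is a compact $\mathcal K\subset\mathcal Q'$ that, for all large $\ell$, contains every $x\in\mathcal Q$ satisfying (A2) at step $\ell$.*

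*Proof.* Let $x_i$ satisfy (A2) at steps $\ell_i\to\infty$. It suffices to find a subsequence converging to a point of $\mathcal Q'$. Indeed, if the lemma failed, we could choose such $x_i$ outside the members of a compact exhaustion of $\mathcal Q'$.

Put $G_i=G_{P_{\ell_i}}(x_i)$ and $Y_i=P_{\ell_i}G_i$. Since $Y_i$ is an orthogonal projection of $P_{\ell_i}H$, we have $\|Y_i\|\le\|H\|$. Pass to a subsequence such that $Y_i\to Y$ weakly. The functions $Y_i$ and $G_i$ agree at the current samples, so Lemma A.1 applies to $G_i$. Pass to the subsequence it provides. By (5.1) and weak lower semicontinuity,
$$\liminf_i\psi_{\ell_i}(x_i)\ge\|H-Y\|^2.\tag{A.2}$$

Suppose $d<r$. Then $H\ne Y$, so $H(\mu_j)\ne Y(\mu_j)$ for some $j$. Consequently, some scalar $a$ satisfies $\|H-Y-a\,v[\mu_j]\|<\|H-Y\|$. For large $i$, let $\tilde x_i$ be an exchange that replaces a root of $x_i/x_i^\circ$ by $-\bar\mu_j$. The space $\mathcal X(\tilde x_i)$ contains $p^\circ/x_i^\circ+a\,v[\mu_j]$, so
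$$\limsup_i\psi_{\ell_i}(\tilde x_i)\le\|H-Y-a\,v[\mu_j]\|^2 .$$
Together with (A.2) and $\eta_\ell\to0$, this contradicts (A2).

Thus $d=r$, $x_i\to q^\circ$, and $G_i\to Y$ in norm. Passing to the limit in the normal equations $P_{\ell_i}(H-G_i)\perp\mathcal X(x_i)$ gives $Y=G(q^\circ)$. Hence $q^\circ\in\mathcal Q'$. ∎

The third lemma turns an error bound into a rate. From now on, write $\sigma_\ell=s_\ell(q_\ell)$.

**Lemma A.3.** *Suppose that $q_\ell\to q_\star\in\mathcal Q$ and that, for some $\alpha\in(0,1]$ and all large $\ell$,*
$$\sup_{j\ge\ell}\|q_j-q_\star\|\le C\sigma_\ell^\alpha.\tag{A.3}$$
*For the greedy update, suppose also that $q_\star$ has simple roots. Let $\kappa>1$ solve $\kappa^2-\kappa=\alpha$. Then*
$$\|H_\ell-G(q_\star)\|\le C\exp(-c\kappa^{n_\ell/r}).$$

*Proof.* By (5.2) and Lemma 4.2, $\sigma_\ell\to0$, and the safeguard is eventually inactive. Let $\ell_0$ be large. The constants $C$, $C_1$, and $C_2$ below remain valid when $\ell_0$ is increased.

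For $\ell\ge t\ge\ell_0$, (A.3) gives $\|q_\ell-q_t\|\le C\sigma_t^\alpha$. Monotonicity of the angle and Lemma 4.2(4) then give $\sigma_\ell\le s_t(q_\ell)\le C\sigma_t^\alpha$. By Lemma 4.2(1),
$$\|H_\ell-G(q_\star)\|\le C\sigma_t^\alpha.\tag{A.4}$$

*Full update.* Put $t_i=\ell_0+i$. The points added at step $t_j$ are the reflected roots of a polynomial within $C\sigma_{t_j}$ of $q_{t_j}$. For $i>j$, this polynomial is within $C\sigma_{t_j}^\alpha$ of $q_{t_i}$. Apply (2.1) and Theorem 4.1 with $q=q_{t_i}$. With $y_j=C_1\sigma_{t_j}^\alpha\le1$, we obtain
$$\sigma_{t_i}\le C(i+1)\max_{h<i}\prod_{j<i,\ j\ne h}y_j\qquad(i\ge1).\tag{A.5}$$

*Greedy update.* Near $q_\star$, the roots $\lambda_k(q)$ are Lipschitz functions of $q$. Also, $\mathcal T(q)$ is the direct sum of the spaces $\mathcal T(z-\lambda_k(q))$, and the associated oblique projectors are uniformly bounded. Hence
$$\sigma_\ell\le C\max_ks_\ell(z-\lambda_k(q_\ell)).$$
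Fix $k$, and let $t_0<t_1<\cdots$ be the steps from $\ell_0$ onward at which the $k$th root is selected. This list may be finite. At these steps, the maximum is attained at $k$. For $i>j$, the point added at step $t_j$ is within $C\sigma_{t_j}^\alpha$ of the reflection of $\lambda_k(q_{t_i})$. Theorem 4.1 with $d=1$ again yields (A.5).

*The recurrence.* Let $a_i=-\log y_i$. In both cases, (A.5) implies
$$a_i\ge\alpha\min_{h<i}\sum_{j<i,\ j\ne h}a_j-C_2-\log(i+1).$$
Choose $i_0\ge2$ such that $\alpha(i-1)\ge3+C_2+\log(i+1)$ for all $i\ge i_0$. Increase $\ell_0$ so that every $a_i\ge2$, and put $c_0=\kappa^{-i_0}$.

We claim that $a_i\ge1+c_0\kappa^i$. This is immediate for $i<i_0$. For $i\ge i_0$, induction and the identity $\alpha/(\kappa-1)=\kappa$ give
$$\alpha\min_{h<i}\sum_{j<i,\ j\ne h}a_j\ge\alpha\sum_{j=0}^{i-2}(1+c_0\kappa^j)=\alpha(i-1)+c_0\kappa^i-c_0\kappa .$$
Since $c_0\kappa\le2$, the claim follows.

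Finally, for large $\ell$ there is a step $t_i\le\ell$ with $i\ge(n_\ell-n_{\ell_0})/r-1$. For the full update, take $t_i=\ell$. For the greedy update, use the root selected most often between steps $\ell_0$ and $\ell$. Now apply (A.4) with $t=t_i$. ∎

*Proof of Theorem 5.1.* Under the first assumption, Lemma A.2 places $q_\ell$ in a compact subset of $\mathcal Q'$ for all large $\ell$. Under the second, Lemma A.1 gives $q_\ell\to q_\star\in\mathcal Q$. The normal equations and (5.1) identify the limit of $H_\ell$ as $G(q_\star)$, so $q_\star\in\mathcal Q'$ and the same conclusion holds.

In either case, (5.2) applies and $q_\ell\in\Omega_\ell$ eventually. Condition (A1) and Lemma 4.2 give, for large $\ell$,
$$\|\nabla\psi(q_\ell)\|\le2\sigma_\ell,\qquad\|H_\ell-G(q_\ell)\|\le C\sigma_\ell,\qquad\sigma_\ell\le C\gamma^\ell.\tag{A.6}$$
Part (a) follows from (2.3) and compactness.

For (b), Lemma A.1 shows that $q_\ell$ converges to the denominator $q_\star$ of $H_\star$. Put $e_j=\|q_j-q_\star\|$. Nondegeneracy, (A.6), and Lemma 4.2(4) give, for large $j$,
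$$e_j\le C\sigma_j\le Cs_j(q_\star)+C\gamma^je_j .$$
Absorbing the last term yields $e_j\le Cs_j(q_\star)$. Hence, for large $\ell$ and $j\ge\ell$,
$$e_j\le Cs_\ell(q_\star)\le C(\sigma_\ell+e_\ell)\le C\sigma_\ell .$$
This is (A.3) with $\alpha=1$, for which $\kappa=\varphi$. ∎

### A.3. Proof of Theorem 6.1

We use the Łojasiewicz inequality [15]: if $\psi$ is real analytic near $x_0$, then there are $\tau\in[\frac12,1)$ and $C$ such that
$$|\psi(x)-\psi(x_0)|^\tau\le C\|\nabla\psi(x)\|$$
for all $x$ near $x_0$. Its use below to bound the length of a descent path follows Absil, Mahony, and Andrews [1]. The additional task here is to show that steps taken on the changing objectives $\psi_\ell$ form a descent path for $\psi$.

*Termination.* Fix $\ell$. Action 1 lowers $\psi_\ell$ by more than $\eta_\ell$. Action 3 starts in the compact set $\Omega_\ell$, at a point where $\|g\|>s_\ell(q)\ge\min_{\Omega_\ell}s_\ell>0$. Since $\psi_\ell$ is smooth near $\Omega_\ell$, the accepted step sizes are bounded below. Thus each move lowers $\psi_\ell\ge0$ by a fixed amount, and the loop stops.

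The output satisfies (A1) and (A2). Therefore Theorem 5.1(a), (5.2), and (A.6) apply. Let $\mathcal K$ be the set from Lemma A.2. Choose $d_0>0$ such that the closed $d_0$-neighborhood of $\mathcal K$ lies in $\mathcal Q$, and apply Lemma 4.2 on that neighborhood.

*Convergence of the objective.* Since $\psi_\ell(q_\ell)\le\psi_\ell(q_{\ell-1})$, Lemma 4.2(3) gives
$$\psi(q_\ell)\le\psi(q_{\ell-1})+C\gamma^\ell .$$
As $\psi\ge0$, the values $\psi(q_\ell)$ converge to some $\psi_\star$. Cover $\mathcal K\cap\{\psi=\psi_\star\}$ by finitely many Łojasiewicz neighborhoods and take the largest exponent. This gives $\tau\in[\frac12,1)$ and $\epsilon_1\in(0,1)$ such that
$$|\psi(x)-\psi_\star|^\tau\le C\|\nabla\psi(x)\|\qquad\text{if }x\in\mathcal K\text{ and }|\psi(x)-\psi_\star|\le\epsilon_1.\tag{A.7}$$
By (A.6), $|\psi(q_\ell)-\psi_\star|\le C\gamma^\ell$. Hence the total decrease in the $\ell$th inner loop satisfies
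$$\psi_\ell(q_{\ell-1})-\psi_\ell(q_\ell)\le C\gamma^\ell .$$

*Late inner loops are descent paths.* For large $\ell$, this total decrease is less than both $\eta_\ell$ and $d_0^2/2$. So action 1 never occurs. Every inner iterate therefore satisfies (A2) and lies in $\mathcal K$.

A gradient step $x^+=x-tg$ satisfies $\|x^+-x\|^2\le t\|g\|^2<d_0^2$. Its segment thus lies in the chosen neighborhood of $\mathcal K$. Put $\Delta=\psi-\psi_\ell$. Since $s_\ell(x)<\|g\|$, Lemma 4.2 and (5.1) give
$$\|\nabla\Delta(x)\|\le o(1)\|g\|,\qquad\|\nabla^2\Delta\|=o(1)\text{ on the segment},$$
uniformly as $\ell\to\infty$. Taylor's formula and $t\le1$ yield $|\Delta(x^+)-\Delta(x)|\le o(1)\,t\|g\|^2$. For large $\ell$, therefore,
$$\psi(x)-\psi(x^+)\ge\tfrac14t\|g\|^2\ge\tfrac18\|\nabla\psi(x)\|\,\|x^+-x\|.\tag{A.8}$$

*Finite length.* Join the late inner iterates into one finite or infinite sequence $x_0,x_1,\dots$, which contains every late $q_\ell$. By (A.8), the numbers $u_k=\psi(x_k)-\psi_\star$ decrease strictly. They are nonnegative because $\psi(q_\ell)\to\psi_\star$, and we may assume $u_0\le\epsilon_1$. Concavity, (A.7), and (A.8) give
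$$u_k^{1-\tau}-u_{k+1}^{1-\tau}\ge(1-\tau)u_k^{-\tau}(u_k-u_{k+1})\ge c\|x_{k+1}-x_k\|.$$
Summing and using (A.6) and (A.7), we find that the path after $q_\ell$ has length at most
$$C(\psi(q_\ell)-\psi_\star)^{1-\tau}\le C\sigma_\ell^\alpha,\qquad\alpha=\frac{1-\tau}\tau\in(0,1].$$
Thus $q_\ell$ converges to some $q_\star$, and (A.3) holds.

*Conclusion.* By (A.6), $H_\ell\to H_\star=G(q_\star)$ geometrically. Theorem 5.1(a) shows that $H_\star$ is stationary of exact degree $r$. If all trial sets equal $\mathcal Q$, then $\psi_\ell(q_\ell)\le\psi_\ell(q)+\eta_\ell$ for every fixed $q\in\mathcal Q$. In the limit, $\psi(q_\star)\le\psi(q)$. This proves (a). Lemma A.3 proves (b), and Theorem 5.1(b) proves (c). ∎

### A.4. Proof of Theorem 7.1

We first describe how the best approximation depends on the full order model. For $\theta=(\rho,\lambda)\in\mathbb C^{2r}$, write
$$G_\theta=\sum_{k=1}^r\frac{\rho_k}{z-\lambda_k}.$$
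Let $J(\theta)$ be its derivative, with columns $(z-\lambda_k)^{-1}$ and $\rho_k(z-\lambda_k)^{-2}$. Let $H^\circ=G_{\theta^\circ}$.

Since $J(\theta^\circ)$ is injective, there is a closed ball $\mathcal N$ around $\theta^\circ$ with three properties:

- On $\mathcal N$, the poles are stable and distinct, and the residues are nonzero.
- The map $\theta\mapsto G_\theta$ is bi-Lipschitz on $\mathcal N$.
- For $K\in\mathcal H_2$ near $H^\circ$, the function $\|K-G_\theta\|^2$ has a positive definite Hessian on $\mathcal N$.

By Lemma A.1, every model sufficiently close to $H^\circ$ has parameters in the interior of $\mathcal N$. Hence there is a small closed ball $\mathcal B\subset\mathcal H_2$ around $H^\circ$, of radius at most $\epsilon$, in which every $K$ has a unique best approximation $G_{\theta(K)}$. It is nondegenerate, because the Hessian of $\psi$ in pole coordinates is a Schur complement of the Hessian above.

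Apply the implicit function theorem to $J(\theta)^*(K-G_\theta)=0$. This shows that $\theta(K)$ is smooth, with
$$D\theta(K)[f]=L(K)^{-1}J^*f,\qquad J=J(\theta(K)).\tag{A.9}$$
Here $L(K)$ is half the real Hessian, and $L(H^\circ)=J^*J$. After shrinking $\mathcal B$, both $\theta$ and $L^{-1}$ are bounded and Lipschitz on it.

Write $w_k(K)=-\overline{\lambda_k(K)}$. For a finite Blaschke product $B$, possibly constant or with repeated zeros, put
$$P^\perp=M_BM_B^*,\qquad S_B(K)=\|P^\perp J(\theta(K))\|.$$

**Lemma A.4.** *If $\mathcal B$ is small enough, the following statements hold for $K\in\mathcal B$, with constants independent of $B$ and $K$.*

1. *$S_B(K)\ge c\max_k\big(|B(w_k(K))|+|B'(w_k(K))|\big)$.*
2. *If $f\in B\mathcal H_2$ and $K+f\in\mathcal B$, then $S_B(K+f)\le CS_B(K)$ and $\|\theta(K+f)-\theta(K)\|\le C\|f\|S_B(K)$.*
3. *For each $k$, there is a unit vector $f\in B\mathcal H_2$ such that $\frac d{dt}\operatorname{Re}\lambda_k(K+tf)\ge cS_B(K)$ whenever $0\le t\le c$ and $K+tf\in\mathcal B$.*

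*Proof.* Let $h(\lambda)=\overline{B(-\bar\lambda)}$. The formula for $M_B^*v[w]$ in Lemma 1.1 and its derivative give
$$M_B^*\frac1{z-\lambda}=\frac{h(\lambda)}{z-\lambda},\qquad M_B^*\frac1{(z-\lambda)^2}=\frac{h(\lambda)}{(z-\lambda)^2}+\frac{h'(\lambda)}{z-\lambda}.\tag{A.10}$$
The functions $(z-\lambda_i)^{-1}$ and $(z-\lambda_i)^{-2}$ are uniformly linearly independent on $\mathcal N$. Hence $S_B(K)$ is comparable to $\max_i(|h(\lambda_i)|+|h'(\lambda_i)|)$. This proves item 1.

For $f\in B\mathcal H_2$, we have $J^*f=(P^\perp J)^*f$. Along the segment $K+tf$, (A.9) therefore gives $\|\dot\theta\|\le C\|f\|S_B$. As a function of $\theta$, $S_B$ is Lipschitz uniformly in $B$. Gronwall's inequality proves item 2.

For item 3, let $e_k$ be the coordinate vector of $\lambda_k$, and set $a(K)=L(K)^{-1}e_k$. Since $L$ is symmetric,
$$D\operatorname{Re}\lambda_k(K)[f]=\operatorname{Re}\langle Ja(K),f\rangle .$$
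At $K=H^\circ$, the function $Ja$ satisfies $J^*Ja=e_k$. It thus vanishes at every $w_i$, and its derivative vanishes at every $w_i$ with $i\ne k$. Write $Ja=u/q^2$, where $q$ is the denominator of $H^\circ$, $u\neq0$, and $\deg u\le2r-1$. These conditions account for all the zeros of $u$, so $u$ has none in $\mathbb C_-$. Hence $Ja$ has a double pole at every $\lambda_i$.

After shrinking $\mathcal B$, write
$$Ja(K)=\sum_i\Big(\frac{a_i}{z-\lambda_i}+\frac{a_i'}{(z-\lambda_i)^2}\Big),\qquad|a_i|\le C,\quad|a_i'|\ge c .$$
By (A.10), $M_B^*Ja$ has coefficients $a_ih(\lambda_i)+a_i'h'(\lambda_i)$ and $a_i'h(\lambda_i)$. These bound both $|h(\lambda_i)|$ and $|h'(\lambda_i)|$ up to a constant, so
$$\|P^\perp Ja(K)\|\ge cS_B(K).$$

Let $f$ be the unit vector in the direction of $P^\perp Ja(K)$. If $S_B(K)=0$, any unit vector in $B\mathcal H_2$ will do. At $t=0$, the derivative in item 3 equals $\|P^\perp Ja(K)\|$. From $K$ to $K+tf$, the operator $J$ changes by $O(tS_B(K))$, by item 2, and $a$ changes by $O(t)$. Thus $P^\perp Ja$ changes by $O(tS_B(K))$, which proves item 3. ∎

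The next lemma limits the progress that can be made near one pole. Its proof must allow for cancellation, since symmetrically placed samples can make a derivative unusually small.

**Lemma A.5.** *Let $|w-\nu_i|\le1$ for $1\le i\le N$, and define*
$$p_i(z)=\prod_{j\le i}(z-\nu_j),\qquad u_i=\max\{|p_i(w)|,|p_i'(w)|\}.$$
*Let $0<\zeta\le1$. Suppose that for $0\le i<N$, every zero of $p_{i+1}$ and of $p_{i+1}'$ is at distance at least $\zeta u_i$ from $w$. Then, with an absolute constant $C$,*
$$\log\frac1{u_N}\le C\varphi^N\log\frac{N+2}\zeta .$$

*Proof.* Since $u_0=1$, induction shows that $w\ne\nu_i$ and $u_i>0$. Set $E=\log((N+2)/\zeta)$, and define
$$x_i=\frac1{w-\nu_i},\qquad t_i=\log|x_i|\ge0,\qquad a_i=\sum_{j\le i}t_j,\qquad L_i=\sum_{j\le i}x_j .$$
Then $b_i:=-\log u_i=a_i-\log^+|L_i|$. The hypothesis gives
$$t_{i+1}\le b_i+E\le a_i+E.\tag{A.11}$$
Writing $p_{i+1}''/p_{i+1}'$ as a sum over the zeros of $p_{i+1}'$ also gives
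$$b_{i+1}\le b_i-\log|p_{i+1}''(w)|+E.\tag{A.12}$$

We show that $\Phi_i=\varphi a_i+b_i$ satisfies $\Phi_{i+1}\le\varphi\Phi_i+O(E)$. Abbreviate $a=a_i$, $b=b_i$, $t=t_{i+1}$, and $x=x_{i+1}$.

*Case 1: $|L_i|\le|x|/2$ or $|L_i|\ge2|x|$.* Then $|L_{i+1}|\ge|x|/2$, so $b_{i+1}\le a+\log2$. By (A.11),
$$\Phi_{i+1}\le\varphi(a+b)+a+O(E)=\varphi\Phi_i+O(E).$$

In the remaining cases, $|x|/2<|L_i|<2|x|$, and hence $|t-(a-b)|\le\log2$.

*Case 2: $3t\le a+22E$.* Since $b_{i+1}\le a+t$ and $\varphi^2<3$,
$$\Phi_{i+1}-\varphi\Phi_i\le\varphi^2(a+t)-\varphi^2a-\varphi(a-t)+O(1)=\varphi(\varphi^2t-a)+O(1)\le O(E).$$

*Case 3: $3t>a+22E$.* Let $h\le i$ maximize $t_h$, and let $j\le i$ be any other index. Applying (A.11) to the earlier of $j$ and $h$ shows that the terms preceding it sum to at least $t_j-E$. Thus $a\ge3t_j-E$, and so $t_j<t-7E$. It follows that
$$R:=\sum_{j\le i,\ j\ne h}|x_j|\le\frac{|x|}{100},\qquad0.49|x|\le|x_h|\le2.01|x| .$$
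Consequently,
$$\Big|\frac{p_{i+1}''(w)}{p_{i+1}(w)}\Big|=2\Big|\sum_{j<j'\le i+1}x_jx_{j'}\Big|\ge2\big(|x||x_h|-(|x|+|x_h|)R-R^2\big)\ge\frac{|x|^2}2 .$$
This gives $-\log|p_{i+1}''(w)|\le a-t+\log2\le b+O(1)$. By (A.12), $b_{i+1}\le2b+O(E)$. Therefore
$$\Phi_{i+1}-\varphi\Phi_i\le(\varphi-1)(a-2b)+O(E)\le O(E),$$
where the last step uses $a-b\le t+\log2$ and (A.11).

Since $\Phi_0=0$, we conclude that $b_N\le\Phi_N\le CE\varphi^N$. ∎

*Proof of Theorem 7.1.* Choose disjoint closed discs $\mathcal D_k\subset\mathbb C_+$ of a common radius $\varrho\le\frac12$, centered at the points $w_k(H^\circ)$. Shrink $\mathcal B$ so that each $w_k(K)$ stays within $\varrho/4$ of the corresponding center. Put $t_n=\epsilon_2^{n+1}/n!$, where $\epsilon_2>0$ is small. Then
$$\sum_{n\ge0}t_n\le3\epsilon_2,\qquad\sum_{j>n}t_j\le\frac{2\epsilon_2t_n}{n+1}.$$
In particular, all functions constructed below lie in $\mathcal B$.

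*Constructing $H$.* Start with $K_0=H^\circ$ and $F_0=0$. Given $K_n$, run the method on $K_n$ for $n$ answers. This determines $\mu_1,\dots,\mu_{n+1}$ and $F_n$. In this proof, $B_n$ denotes the Blaschke product of the first $n$ requests, with multiplicity. Adding an element of $B_n\mathcal H_2$ to $K_n$ changes none of these objects.

If $\mu_{n+1}\in\mathcal D_k$ for some $k$, use that $k$; otherwise take $k=1$. Let $p$ be the monic polynomial whose roots are those of $\mu_1,\dots,\mu_{n+1}$ that lie in $\mathcal D_k$. Let $\mathcal Z_n$ be the set of zeros of $p$ and $p'$, or the empty set if $p=1$. It has at most $2n+1$ points.

With $f$ from Lemma A.4(3) for $B_n$, $K_n$, and $k$, consider the $2n+3$ candidates
$$K_n+\frac i{2n+2}\,t_nf,\qquad i=0,\dots,2n+2 .$$
Their points $w_k$ are pairwise at least $4d_n$ apart, and so are their best approximations, where
$$d_n=\frac{c_1t_nS_{B_n}(K_n)}{n+1}$$
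and $c_1>0$ is independent of $\epsilon_2$. Each point of $\mathcal Z_n$ is within distance less than $2d_n$ of at most one of the points $w_k$. Likewise, $F_n$ is that close to at most one of the best approximations. Choose as $K_{n+1}$ a candidate that avoids all of these at most $2n+2$ obstacles.

Let $H=\lim K_n$ and $H_\star=G_{\theta(H)}$. Since $H-K_n\in B_n\mathcal H_2$, the method makes the same requests and reports when run on $H$. Also, $H-K_{n+1}\in B_n\mathcal H_2$ has norm at most $2\epsilon_2t_n/(n+1)$. For small $\epsilon_2$, Lemma A.4(2) shows that this remainder moves $w_k$ and the best approximation by at most $d_n$. Thus, for every $n$ and the index $k$ used at that stage,
$$\operatorname{dist}(w_k(H),\mathcal Z_n)\ge d_n,\qquad\|F_n-H_\star\|\ge d_n,\qquad d_n\ge\frac{c\,t_nS_{B_n}(H)}{n+1}.\tag{A.13}$$

*Bounding the error.* Fix $n\ge1$. Some disc $\mathcal D_k$ contains $N\le n/r$ of the first $n$ requests. Call them $\nu_1,\dots,\nu_N$, in order. Set $w=w_k(H)$, and define $p_i$ and $u_i$ as in Lemma A.5.

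Let $m\le n$, and suppose exactly $i$ of the first $m$ requests lie in $\mathcal D_k$. On the disc $|z-w|\le\varrho/4$, the function $p_i/B_m$ is analytic and bounded by $C^m$. Indeed, a request $\mu\in\mathcal D_k$ contributes the bounded factor $z+\bar\mu$. Any other request contributes a factor satisfying
$$\frac{|z+\bar\mu|}{|z-\mu|}\le1+\frac{4\operatorname{Re}z}\varrho .$$
Cauchy's estimate and Lemma A.4(1) now give $u_i\le C^{m+1}S_{B_m}(H)$. By (A.13),
$$d_m\ge\zeta u_i\qquad\text{with }\zeta=\exp(-Cn^2).$$

Applying this at each stage $m$ with $\mu_{m+1}=\nu_{i+1}$ verifies the hypothesis of Lemma A.5. Applying it with $m=n$ then gives
$$\|F_n-H_\star\|\ge\zeta u_N\ge\exp(-Cn^2\varphi^{N})\ge\exp(-Cn^2\varphi^{n/r}).\qquad∎$$
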